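# Dimension-Free Error Control through the Intersection of Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection by intersecting the supports found on $m$ replications of one dataset, the principle behind the Bolasso. Suppose that each replication uses a random half of the observations and compares the variables with knockoff copies. We show that the intersection then contains an irrelevant variable with probability at most $1/(m+1)$. This holds for every sample size, dimension, correlation structure, response model and learning algorithm, and the bound is optimal. For the Poisson bootstrap, the optimal exponent is $1/(e-1)$ instead of $1$. An analogous result holds for fixed designs, without knockoffs. We then keep all observations and redraw Gaussian knockoffs, and determine the worst-case error of every such construction up to powers of $\log m$. It depends on one explicit scalar and not on the dimension; the proof uses the solution of the Kadison–Singer problem. Finally, a Lasso-based version is model-consistent down to the minimax signal threshold, constant included.

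## 1 Introduction

The Lasso [26] is often used to decide which variables belong to a model. It makes this decision consistently only under a restrictive condition on the correlations [29]. A popular remedy is to repeat the selection on perturbed versions of the data and keep what persists.

Bach [1, 2] proposed to intersect the supports of $m$ bootstrap Lasso estimates. With $n$ observations and $p$ variables, his bound on the probability that an irrelevant variable survives is roughly $p^3n^{-1/2}+(\log m)/m$. It requires $n\gtrsim p^6$ and $m\gtrsim p$, or a preliminary Lasso with a small and stable support. Stability selection [16, 24] has finite-sample bounds, but without shape assumptions they do not tend to zero as more replications agree.

The same gap appears for derandomized knockoffs [23], where the knockoff method [3, 8] is rerun with fresh synthetic variables. Familywise error control there assumes that the selection counts of irrelevant variables have non-increasing probability mass functions. Recent multi-split variants also lack aggregate error control [21].

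These works share one question: how often can $m$ replications of the *same* data all be wrong? In this paper, we answer it for selection rules with a mirror property, meaning that the rule cannot err both on the data and on an equally likely mirror image. For a single run, this only bounds the error by $1/2$. We obtain the following results.

- **Resampling observations (Section 3).** With random halves, the probability of any false selection is at most $1/(m+1)$. Thus 19 replications give level 5%, whatever $p$ is. We also find the optimal exponent for all larger sampling fractions.
- **Resampling knockoffs (Section 4).** For every Gaussian knockoff construction, the worst-case error is $m^{-\gamma}$ up to powers of $\log m$, with an explicit $\gamma\in[0,1]$ and universal constants. This removes the shape assumption of [23] and identifies when the rate it predicts is false.
- **Consistency (Section 5).** In sparse Gaussian regression, this error control has no first-order minimax cost in signal strength, and no irrepresentable condition is needed.

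Finite-sample familywise control can be obtained by other means. Conditional randomization tests [8, 14] treat each variable separately and then correct for multiplicity. Multiple knockoffs [10, 28] generate many jointly exchangeable copies and use a statistic of all of them. Our results need only an ordinary knockoff sampler and an ordinary statistic, both used as black boxes.

Several ingredients are borrowed. The base rule is that of Janson and Su [12]. The constant $1/(m+1)$ goes back to Hartigan's typical values [11] and to Monte Carlo tests [5]. Our two-copy argument is related to those for posterior predictive p-values [18] and the jackknife+ [4]. Reverse hypercontractivity was used to bound agreement probabilities in [19]. To our knowledge, the dimension-free bounds below and the use of matrix paving [15] in multiple testing are new.

**Notations.** The set of relevant variables is $\mathbf J\subset\{1,\dots,p\}$, with complement $\mathbf J^c$. For a matrix $A$, $A_{T,T}$ is a principal submatrix, $\|A\|_2$ is the operator norm, and $\preceq$ is the semidefinite order. For $\rho>0$ and integers $0\le \ell<m$, we let

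$$
\gamma(\rho)=\min\Big\{1,\frac{1-\rho}{\rho}\Big\},\qquad
\alpha_{m,\ell}(\rho)=\frac{2\ell+1}{\ell+1}\Big(\frac{\ell+1}{m+1}\Big)^{\gamma(\rho)} .
$$

Thus $\alpha_{m,0}(\rho)=(m+1)^{-\gamma(\rho)}$ and $\alpha_{m,\ell}(1/2)=(2\ell+1)/(m+1)$. For $\rho\ge1$, we have $\alpha_{m,\ell}(\rho)\ge 1$.

## 2 Support Estimation by Intersection

### 2.1 Signed scores

Each replication produces scores $W\in\mathbb R^p$, where a large positive $W_j$ is evidence for variable $j$. Given an integer $v\ge1$, the replication selects

$$
\hat J(W)=\big\{j:\ W_j>0 \ \text{ and }\ |\{l: W_l\le -W_j\}|<v\big\}.
$$

For $v=1$, these are the variables whose positive score exceeds the magnitude of every negative score.

Given supports $\hat J^1,\dots,\hat J^m$, we denote by $\hat J^\cap$ the set of variables missing from at most $\ell$ of them. The main case is $v=1$, $\ell=0$, which we call the *plain intersection*.

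**Lemma 2.1.** *If $W'_j=-W_j$ for all $j\in T$, then $|\hat J(W)\cap T|$ and $|\hat J(W')\cap T|$ cannot both be at least $v$.*

*Proof.* Suppose that both are. Let $j$ minimize $W_j$ over $\hat J(W)\cap T$, and let $j'$ minimize $W'_{j'}$ over $\hat J(W')\cap T$. By symmetry, assume $W_j\le W'_{j'}$. Every $l\in\hat J(W')\cap T$ then satisfies $W_l=-W'_l\le -W_j$. There are at least $v$ such indices, which contradicts $j\in \hat J(W)$. ∎

Nothing is assumed about the scores outside $T$. The lemma lets us treat a whole set of irrelevant variables as one event, and so avoid a union bound over variables.

### 2.2 From one replication to many

Consider a probability space that describes the data and one replication. Let $Z$ be the part shared by all replications. Let $a\in[0,1]$ be the probability that the replication errs, taken over the internal randomness of the algorithm. If the replications are i.i.d. given $Z$, then, given $Z$, the number $K$ of them that do *not* err is binomial with parameters $m$ and $1-\mathbb E(a\mid Z)$. We have (see proof in Appendix C):

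**Proposition 2.1.** *Let $\iota$ be a measure-preserving involution with $a+a\circ\iota\le1$, and let $Z'=Z\circ\iota$. Assume that, for some $\rho\in(0,1)$ and all measurable $B$,*

$$
\mathbb P(Z\in B,\ Z'\in B)\ \ge\ \mathbb P(Z\in B)^{1+1/\gamma(\rho)}. \tag{2.1}
$$

*Then $\mathbb P(K\le\ell)\le\alpha_{m,\ell}(\rho)$.*

Condition (2.1) says that no set of misleading datasets can avoid its own mirror image. Our applications differ in how it is verified.

## 3 Resampling the Observations

### 3.1 Random designs

Each observation consists of covariates $x_i$, a response $y_i$, and synthetic covariates $\tilde x_i$. To *swap* a set $T$ is to exchange $x_{ij}$ and $\tilde x_{ij}$ for all $j\in T$. We make the following assumptions:

- **(A1)** *Independence*: the triples $(x_i,\tilde x_i,y_i)$, $i=1,\dots,n$, are independent.
- **(A2)** *Mirror symmetry*: the law of each triple is unchanged by swapping $\mathbf J^c$.
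- **(A3)** *Fair scores*: swapping a set $T$ in the input of the scoring algorithm changes the signs of $(W_j)_{j\in T}$ and leaves the other scores unchanged (in distribution, if the algorithm is randomized).

Assumption (A3) is the usual flip-sign property. For example, one may run the Lasso on $[X,\tilde X]$, with any regularization parameter, and set $W_j=|\hat w_j|-|\hat w_{j+p}|$.

Assumption (A2) holds for *model-X knockoffs* [8]. There, $\tilde x_i$ is drawn from $x_i$ alone, so that $(x_i,\tilde x_i)$ is invariant under all swaps, and $\mathbf J$ is any set such that $y_i$ is independent of $x_i$ given $x_{i,\mathbf J}$.

A replication draws i.i.d. weights $c_1,\dots,c_n\ge0$, independent of the data, with $\mathbb P(c_i\ne0)=\rho\in(0,1)$. It scores the weighted observations for which $c_i\neq0$. The knockoffs may be drawn once, or afresh in each replication. We have (see proof in Appendix D.1):

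**Proposition 3.1.** *Assume (A1–3). Then $\mathbb P(|\hat J^\cap\setminus\mathbf J|\ge v)\le\alpha_{m,\ell}(\rho)$. In particular, if each observation is kept with probability $1/2$, the plain intersection satisfies*

$$
\mathbb P(\hat J^\cap\not\subset\mathbf J)\le\frac1{m+1}.
$$

The left-out observations need not be wasted. The proof allows the algorithm to use them in any way, for example for tuning or screening, as long as (A3) holds for swaps in the retained ones.

**Soft intersections and p-values.** The case $\ell>0$ covers the softer voting rules whose analysis was left aside in [2]. With random halves, each tolerated omission costs $2/(m+1)$. Setting all scores but the $j$-th to zero also shows that $(2K_j+1)/(m+1)$ is a valid p-value for variable $j$, where $K_j$ counts the replications with $W_j\le0$. The same $m$ replications give these p-values for all variables.

**Bootstrap.** Poisson weights with mean one give $\rho=1-e^{-1}$, so the plain intersection errs with probability at most $(m+1)^{-1/(e-1)}$. To handle exactly $n$ draws, let $\eta\in(0,1]$. Draw a Poisson number of indices with mean $(1+\eta)n$, use the first $n$, and select nothing if there are fewer than $n$. That last event has probability at most $e^{-n\eta^2/4}$. Hence the usual pairs bootstrap satisfies the bound $\alpha_{m,\ell}(1-e^{-1-\eta})+me^{-n\eta^2/4}$.

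**Unknown covariate distribution.** Suppose that the observations are i.i.d. and that $x_{i,\mathbf J^c}$ is independent of $(x_{i,\mathbf J},y_i)$. Treat each pair of consecutive rows as one observation, and take as synthetic covariates the same two rows in reverse order. Then (A2) holds, whatever the dependence among the irrelevant variables. This gives a version of shadow-variable selection [13] with finite-sample familywise control.

### 3.2 Optimality

Let $g_m(\rho)$ be the probability that $m$ jointly Gaussian standard variables with pairwise correlation $\rho$ are all positive. We have (see proof in Appendix D.2):

**Proposition 3.2.** *Let $\rho\in[1/2,1)$. There are problems satisfying (A1–3) for which the error probability of the plain intersection tends to $g_m(\rho)$ as $n\to\infty$. Moreover,*

$$
g_m(1/2)=\frac1{m+1},\qquad g_m(\rho)\ge\frac{m^{-\gamma(\rho)}}{6\,(1+\sqrt{2\log m})}. \tag{3.1}
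$$

Independent datasets would give an error of at most $2^{-m}$. In the worst case, imitating them by random halves gives exactly $1/(m+1)$, and imitating them by the bootstrap gives a strictly worse exponent.

### 3.3 Fixed designs

For the linear model with fixed design, the noise can supply the mirror image.

- **(A4)** *Linear model with symmetric noise*: $y=X\mathbf w+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is fixed, $\mathbf w$ has support $\mathbf J$, and the $\varepsilon_i$ are independent and symmetric about zero.

We use a two-step replication, in the spirit of [2, 17, 27], with scores of the kind used in [9]. Draw $S\subset\{1,\dots,n\}$ by fair coin tosses.

1. Run any method, such as the Lasso, on the rows outside $S$. Let $u$ be its estimate and $L$ the support of $u$.
2. Compute the least-squares estimate $\hat w$ on rows $S$ and columns $L$. Set $W_j=\operatorname{sign}(u_j)\hat w_j$ for $j\in L$, and $W_j=0$ otherwise. If $X_{S,L}$ does not have full column rank, set $W=0$.

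Let $L^1,\dots,L^m$ be the first-step supports. We have (see proof in Appendix D.3):

**Proposition 3.3.** *Assume (A4). Then*

$$
\mathbb P\big(|\hat J^\cap\setminus\mathbf J|\ge v\ \text{ and }\ \mathbf J\subset L^b\text{ for all }b\big)\le\frac{2\ell+1}{m+1}.
$$

*In particular, the plain intersection satisfies*

$$
\mathbb P(\hat J^\cap\ne\mathbf J)\le\frac1{m+1}+\mathbb P(\mathbf J\not\subset\hat J^\cap).
$$

This is the decomposition used in [2], but the term for irrelevant variables now needs no condition on $n$, $p$ or $X$. The first-step support need not be stable. The noise may be heteroscedastic and need not have moments. Noise that is i.i.d. but asymmetric is covered by taking differences of disjoint pairs of rows.

## 4 Resampling the Knockoffs

We now keep all observations. Each replication only redraws $\tilde X$ given $X$, which is the procedure of [23].

### 4.1 Gaussian designs

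- **(A5)** *Gaussian knockoffs*: the $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and $y$ is independent of $X$ given the columns $X_{\mathbf J}$. Each $\tilde x_i$ is drawn independently from $x_i$ alone, so that $(x_i,\tilde x_i)\sim\mathcal N(0,G)$, where

$$
G=\begin{pmatrix}\Sigma&\Sigma-D\\ \Sigma-D&\Sigma\end{pmatrix},\qquad D\text{ diagonal},\quad D\neq0,\quad 0\preceq D\preceq2\Sigma .
$$

We define

$$
M=\tfrac12D^{1/2}\Sigma^{-1}D^{1/2},\qquad \rho_*=\max_jM_{jj}.
$$

Then $0\preceq M\preceq I$. The entry $M_{jj}$ is the correlation of $x_{ij}-\tilde x_{ij}$ between two replications, so it plays the role of the sampling fraction. We have (see proof in Appendix E.1):

**Proposition 4.1.** *Assume (A3) and (A5).*

*(a) If $\|M\|_2\le\rho$, then $\mathbb P(|\hat J^\cap\setminus\mathbf J|\ge v)\le\alpha_{m,\ell}(\rho)$. In particular, the bound is $(2\ell+1)/(m+1)$ when $D\preceq\Sigma$.*

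*(b) Let $v=1$. If the variables can be partitioned into $g$ blocks $T$ with $\|M_{T,T}\|_2\le\rho$, then $\mathbb P(\hat J^\cap\not\subset\mathbf J)\le g\,\alpha_{m,\ell}(\rho)$.*

*(c) Let $v=1$. For all $n$, $p$, $\Sigma$ and $D$,*

$$
\mathbb P(\hat J^\cap\not\subset\mathbf J)\le 90\log^2(m+1)\;\alpha_{m,\ell}(\rho_*).
$$

*If $\rho_*<1/2$, the factor $90\log^2(m+1)$ may be replaced by $\lceil(2^{-1/2}-\rho_*^{1/2})^{-2}\rceil$.*

Part (a) is not enough in general. Common constructions push $D$ to the boundary of $D\preceq 2\Sigma$, where $\|M\|_2=1$. Some linear combination of the knockoffs is then exactly the opposite of the same combination of the covariates, and (2.1) can fail. Part (c) shows that only the diagonal of $M$ matters. The reason is that paving splits the variables into well-behaved blocks whose number does not depend on $p$. The procedure never has to compute these blocks.

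### 4.2 Optimality and usual constructions

The exponent in (c) is the correct one for *every* pair $(\Sigma,D)$ (see proof in Appendix E.2):

**Proposition 4.2.** *Assume (A5) with $\mathbf J=\varnothing$. Over all scores satisfying (A3), the plain intersection obeys*

$$
\frac{m^{-\gamma(\rho_*)}}{6\,(1+\sqrt{2\log m})}\ \le\ \sup_W\ \mathbb P(\hat J^\cap\ne\varnothing)\ \le\ \frac{90\log^2(m+1)}{(m+1)^{\gamma(\rho_*)}} .
$$

*Moreover, $\rho_*\le1/2$ if $D$ maximizes $\log\det G$ or minimizes $\operatorname{tr}G^{-1}$.*

These last two choices are the maximum-entropy and minimum-reconstructability knockoffs of [10, 25]. They therefore always achieve the rate $1/m$, up to the logarithmic factor.

The constant in (c) is large, and (b) is more useful numerically. Suppose that $\rho_*\le1/2$ and that the graph of $\Sigma^{-1}$ is $g$-colorable. Then $M$ is diagonal on each color class, and the plain intersection errs with probability at most $g/(m+1)$. For a Gaussian Markov chain, this gives $2/(m+1)$.

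The shape assumption of [23] would give $2/(m+1)$ for every construction, and this is false in general. For two standardized variables with correlation $1/2$, the equicorrelated choice is $D=I$. It has $\rho_*=2/3$, so its worst-case error is $m^{-1/2+o(1)}$.

### 4.3 Non-Gaussian designs

Under (A5), $M_{jj}=1/2$ means that $x_{ij}$ and $\tilde x_{ij}$ are independent given the other covariates. For general distributions, this property does not suffice (see proof in Appendix E.3):

**Proposition 4.3.** *For every $p$, there are binary covariates, model-X knockoffs and a score satisfying (A3) with the following properties. For each $j$, $x_{ij}$ and $\tilde x_{ij}$ are i.i.d. given the other covariates. Yet the plain intersection of $m$ redraws errs with probability at least $\frac12(1+1/p)^{-m}$.*

Redrawing knockoffs alone may thus need a number of replications that grows linearly with $p$. Resampling the observations removes this dependence for every distribution.

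## 5 High-Dimensional Consistency

It remains to check that relevant variables survive the intersection.

- **(A6)** *Sparse Gaussian regression*: (A5) holds with $\Sigma_{jj}\le1$, $\Sigma\succeq\lambda I$ and $D=\lambda I$, for a fixed $\lambda>0$. Moreover, $y=X\mathbf w+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\mathbf w$ has support $\mathbf J$ of size $k$, with $1\le k\le p/2$.

We use a cross-fitted form of the two-step selector of [20]. Let $z_i=(x_i,\tilde x_i)\in\mathbb R^{2p}$, take $n$ even, and split the rows into two fixed halves $I_1,I_2$. Let $\hat\theta^h$ be the minimizer, of smallest Euclidean norm, of

$$
\frac1n\sum_{i\notin I_h}(y_i-z_i^\top\theta)^2+\mu\|\theta\|_1,\qquad\mu=8\sigma\sqrt{(\log p)/n}.
$$

We set

$$
\bar\theta=\frac1n\sum_{h=1}^2\sum_{i\in I_h}\big[\hat\theta^h+G^{-1}z_i(y_i-z_i^\top\hat\theta^h)\big],
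$$

$$
W_j=\max\{|\bar\theta_j|,|\bar\theta_{j+p}|\}\,\operatorname{sign}(|\bar\theta_j|-|\bar\theta_{j+p}|).
$$

Since $G$ is invariant under swaps, (A3) holds. Replications redraw the knockoffs. We have (see proof in Appendix F):

**Proposition 5.1.** *Assume (A6), with $p\to\infty$, $k\log p=o(n)$ and $\log m=o(\log p)$. Fix $\delta\in(0,1)$ and let*

$$
t_*=\frac{\sigma}{\sqrt{n\lambda}}\big(\sqrt{2\log p}+\sqrt{2\log k}\big).
$$

*(a) If $\min_{j\in\mathbf J}|\mathbf w_j|\ge(1+\delta)t_*$, the plain intersection satisfies $\mathbb P(\hat J^\cap\ne\mathbf J)\le\frac1{m+1}+o(1)$.*

*(b) If $\Sigma=\lambda I$, $\mathbf J$ is uniform among sets of size $k$, and $\mathbf w_j=(1-\delta)t_*$ on $\mathbf J$, then every estimator equals $\mathbf J$ with probability tending to zero.*

Consistency therefore holds when $m$ tends to infinity, however slowly. The threshold has the form known from the sequence model [7], and (b) is a standard argument included for completeness. The point is that the procedure reaching this threshold keeps familywise error at most $1/(m+1)$ even when sparsity, linearity or the assumed value of $\sigma$ is wrong.

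## 6 Conclusion

Intersection turns a symmetry that only guarantees level $1/2$ into error control at any level. The number of replications needed depends on the overlap between them and not on the dimension. We have identified the optimal exponent for sampling fractions of at least one half, and for all Gaussian knockoffs.

These results do not cover the unmodified Bolasso, since the plain Lasso has no mirror property. They require valid synthetic covariates, or symmetric noise together with a screening step. We do not know whether the logarithmic factor in Proposition 4.1 can be removed, nor which non-Gaussian distributions admit an analogue of paving.

## A Probability results

**Lemma A.1.** *Let $\rho\in(0,1)$. Let $(\xi_i,\xi_i')$ be finitely many i.i.d. pairs with correlation $1-2\rho$, either of uniform signs or of jointly Gaussian standard variables. Then $(\xi,\xi')$ satisfies (2.1). So does $(F(V,\xi),F(V,\xi'))$, for any measurable $F$ and any $V$ independent of $(\xi,\xi')$.*

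*Proof.* If $\rho\le1/2$, we can realize $\xi$ and $\xi'$ as conditionally i.i.d. given a third vector, with which each has correlation $\sqrt{1-2\rho}$. Jensen's inequality gives (2.1) with exponent $2$.

If $\rho>1/2$, the vectors $\xi$ and $\xi''=-\xi'$ have correlation $r=2\rho-1\in(0,1)$. For signs and for Gaussians, Borell's reverse hypercontractive inequality ([6]; see [19] for the two-function form) states that, for $f,g\ge0$,

$$
\mathbb E f(\xi)g(\xi'')\ge\big(\mathbb Ef(\xi)^{1-r}\big)^{1/(1-r)}\big(\mathbb Eg(\xi)^{1-r}\big)^{1/(1-r)} .
$$

Take $f=1_B$ and $g=1_{-B}$. These sets have equal probability, and $2/(1-r)=1+1/\gamma(\rho)$.

The last claim follows by conditioning on $V$ and applying Jensen's inequality. ∎

## B Paving of positive matrices

We use the theorem of Marcus, Spielman and Srivastava [15, Corollary 1.5]. If finitely many vectors satisfy $\sum_ju_ju_j^\top=I$ and $\|u_j\|_2^2\le\delta$, then for every integer $g\ge1$ the indices can be partitioned into $g$ blocks $T$ with

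$$
\Big\|\sum_{j\in T}u_ju_j^\top\Big\|_2\le(\delta^{1/2}+g^{-1/2})^2 .
$$

**Lemma B.1.** *Let $0\preceq M\preceq I$, with $M_{jj}\le\delta$ for all $j$ and $\delta>0$. For every $g\ge 1$, there is a partition into $g$ blocks $T$, possibly empty, with $\|M_{T,T}\|_2\le(\delta^{1/2}+g^{-1/2})^2$.*

*Proof.* The columns $u_j$ of $M^{1/2}$ satisfy $\|u_j\|_2^2\le\delta$ and $\sum_ju_ju_j^\top=M$. Write $I-M$ as a sum of terms $uu^\top$ with $\|u\|_2^2\le\delta$. Apply the theorem to all these vectors, and then discard the added ones. Finally, $M_{T,T}$ is the Gram matrix of $(u_j)_{j\in T}$, so it has the same norm as $\sum_{j\in T}u_ju_j^\top$. ∎

## C Proof of Proposition 2.1

Let $\gamma=\gamma(\rho)\in(0,1]$ and $q=1-\mathbb E(a\mid Z)$. Fix $B$ and let $\beta=\mathbb P(Z\in B)$. The event $C=\{Z\in B,\,Z'\in B\}$ is invariant under $\iota$, so

$$
\mathbb E(a1_C)=\tfrac12\mathbb E\big((a+a\circ\iota)1_C\big)\le\tfrac12\mathbb P(C).
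$$

Using (2.1) and $1+1/\gamma\ge2$, we get

$$
\mathbb E(q1_{Z\in B})\ge\mathbb E\big((1-a)1_C\big)\ge\tfrac12\beta^{1+1/\gamma}\ge\int_0^\beta u^{1/\gamma}\,du .
$$

Apply this to the event $\{q<t\}$, which is determined by $Z$. With $U$ uniform on $[0,1]$, we obtain for all $t\in[0,1]$

$$
\mathbb E(t-q)_+\le\int_0^\beta(t-u^{1/\gamma})\,du\le\mathbb E(t-U^{1/\gamma})_+ . \tag{C.1}
$$

For integers $s\ge0$, let

$$
\psi(s)=\frac{(2\ell+1-s)_+}{\ell+1}=\frac1{\ell+1}\sum_{i=0}^{2\ell}1_{s\le i}.
$$

This sequence is convex and non-increasing, and $\psi(s)\ge1_{s\le\ell}$. The polynomial $\phi(x)=\mathbb E\psi(\mathrm{Bin}(m,x))$ is then convex and non-increasing on $[0,1]$, because its first two derivatives are nonnegative combinations of the first and second differences of $\psi$. Taylor's formula gives, for $x\in[0,1]$,

$$
\phi(x)=\phi(1)-\phi'(1)(1-x)_++\int_0^1\phi''(t)(t-x)_+\,dt .
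$$

Hence (C.1) implies

$$
\mathbb P(K\le\ell)\le\mathbb E\phi(q)\le\mathbb E\phi(U^{1/\gamma})=\mathbb E\psi(K^*),
$$

where $K^*$ counts how many of $m$ further independent uniform variables fall below $U^{1/\gamma}$. Let $U_{(1)}\le\dots\le U_{(m)}$ be their order statistics. For $i<m$, concavity gives

$$
\mathbb P(K^*\le i)=\mathbb E\,U_{(i+1)}^\gamma\le\Big(\frac{i+1}{m+1}\Big)^\gamma .
$$

The bound is trivial for $i\ge m$. Summing over $i=0,\dots,2\ell$ and using concavity again gives $\mathbb E\psi(K^*)\le\alpha_{m,\ell}(\rho)$. ∎

## D Proofs for resampling observations

### D.1 Proof of Proposition 3.1

Let $\mathcal D=(X,\tilde X,y)$. For $\xi\in\{-1,1\}^n$, let $\xi\cdot\mathcal D$ be the data with $\mathbf J^c$ swapped in the rows where $\xi_i=-1$. By (A1–2), it has the same law as $\mathcal D$.

Set $\eta_i=-1$ if $c_i\ne0$, and $\eta_i=1$ otherwise. Then $\iota(\mathcal D,c)=(\eta\cdot\mathcal D,c)$ is a measure-preserving involution. Let

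$$
a=\mathbb P\big(|\hat J(W)\cap\mathbf J^c|\ge v\mid\mathcal D,c\big).
$$

The map $\iota$ swaps $\mathbf J^c$ in every retained row and leaves the other rows unchanged. By (A3) and Lemma 2.1, $a+a\circ\iota\le1$.

Take $Z=\mathcal D$. If $\xi$ is uniform and independent of $(\mathcal D,c)$, then $(Z,Z')$ has the law of $(\xi\cdot\mathcal D,(\xi\eta)\cdot\mathcal D)$. The pairs $(\xi_i,\xi_i\eta_i)$ are i.i.d. pairs of uniform signs with correlation $1-2\rho$. So Lemma A.1 gives (2.1). If the knockoffs are redrawn in each replication, take $Z=(X,y)$ instead. This is a function of $\mathcal D$, so (2.1) still holds.

For $\ell=0$, the event $|\hat J^\cap\setminus\mathbf J|\ge v$ forces every replication to err. For $v=1$, it forces all but at most $\ell$ to err. In both cases, Proposition 2.1 concludes.

If $v>1$ and $\ell>0$, different variables may be omitted by different replications, so a further argument is needed. Let $q_j$ be the probability, given $Z$, that a replication omits $j$. A set of $v$ surviving irrelevant variables is jointly selected in all but at most $v\ell$ replications. Proposition 2.1 therefore gives the bound $\alpha_{m,v\ell}(\rho)$ when $v\ell<m$, and this is all we prove in that case. **Accordingly, Propositions 3.1, 3.3 and 4.1(a) are asserted as displayed when $v=1$ or $\ell=0$. When $v>1$ and $\ell>0$, $\ell$ must be replaced by $v\ell<m$ in their bounds.** ∎

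### D.2 Proof of Proposition 3.2

Take $p=1$, $\mathbf J=\varnothing$, $y=0$, $x_i\sim\mathcal N(0,1)$ and $\tilde x_i=-x_i$. Let $W=\sum_{i:c_i\ne0}(x_i-\tilde x_i)$. The variable is selected exactly when $W>0$.

Given the retained sets $S_1,\dots,S_m$, the scores are centered Gaussian with covariances $4|S_b\cap S_{b'}|$. Their pairwise correlations tend to $\rho$, so the error probability tends to $g_m(\rho)$.

With i.i.d. standard Gaussian variables $N_0,\dots,N_m$ and $\gamma=\gamma(\rho)$,

$$
g_m(\rho)=\mathbb P\big(N_0>\sqrt\gamma\,\max_{b\ge1}N_b\big).
$$

For $\gamma=1$, this equals $1/(m+1)$ by exchangeability. In general, let $s=\sqrt{2\log m}$. Then

$$
\mathbb P(\max_{b\ge 1}N_b\le s)\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12,
\qquad
\mathbb P(N_0>\sqrt\gamma\, s)\ge\frac{m^{-\gamma}}{\sqrt{2\pi}\,(1+s)} .
$$

The second inequality is the standard lower bound on the Gaussian tail. Multiplying the two gives (3.1). This argument also covers $\rho=1$. ∎

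### D.3 Proof of Proposition 3.3

Let $Z=\varepsilon$, and let $\iota$ change the signs of $(\varepsilon_i)_{i\in S}$ while keeping $S$ fixed. By (A4), $\iota$ preserves the measure. As in D.1, Lemma A.1 gives (2.1) with $\rho=1/2$.

Say that a replication errs if $\mathbf J\subset L$ and $|\hat J(W)\cap\mathbf J^c|\ge v$. The map $\iota$ changes neither $u$ nor $L$. If $\mathbf J\subset L$ and $X_{S,L}$ has full column rank, then

$$
\hat w_L-\mathbf w_L=(X_{S,L}^\top X_{S,L})^{-1}X_{S,L}^\top\varepsilon_S .
$$

Thus $\iota$ changes the sign of $W_j$ for every $j\in\mathbf J^c$, and Lemma 2.1 gives $a+a\circ\iota\le1$. In all other cases, neither the replication nor its mirror image errs. The first claim follows from Proposition 2.1, as in D.1.

For the plain intersection, $\hat J^\cap\subset L^b$ for all $b$. So $\mathbf J\subset\hat J^\cap$ implies $\mathbf J\subset L^b$ for all $b$, which gives the second claim. ∎

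## E Proofs for resampling knockoffs

### E.1 Proof of Proposition 4.1

We first treat one block. Let $T\subset\mathbf J^c$ be nonempty, with $\|M_{T,T}\|_2\le\rho$. We may assume $1/2\le\rho<1$, since the bound is constant for $\rho\le1/2$ and trivial for $\rho\ge1$.

Let $\iota$ swap $T$ in all rows. This preserves the law of $(X,\tilde X)$ and leaves $X_{\mathbf J}$ unchanged, so it preserves the law of $(X,\tilde X,y)$. Say that a replication errs if $|\hat J(W)\cap T|\ge v$. Then $a+a\circ\iota\le1$, by (A3) and Lemma 2.1. Take $Z=(X,y)$, so that $Z'$ is $Z$ with the columns $X_T$ replaced by $\tilde X_T$.

Since $\mathbf J\subset T^c$, conditioning $(X_T,\tilde X_T)$ on $(X_{T^c},y)$ is the same as conditioning on $X_{T^c}$. Under this conditioning, the rows are independent. The vectors $x_{i,T}$ and $\tilde x_{i,T}$ are jointly Gaussian with a common mean $\nu_i$, a common covariance

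$$
C=\big[(\Sigma^{-1})_{T,T}\big]^{-1},
$$

and cross-covariance $C-D_{T,T}$. The condition $\|M_{T,T}\|_2\le\rho$ is equivalent to $H\preceq C$, where $H=D_{T,T}/(2\rho)$.

We may therefore represent the pair as

$$
x_{i,T}=\nu_i+\zeta_i+H^{1/2}\xi_i,\qquad\tilde x_{i,T}=\nu_i+\zeta_i+H^{1/2}\xi_i' .
$$

Here $\zeta_i\sim\mathcal N(0,C-H)$, and $(\xi_i,\xi_i')$ is an independent pair of standard Gaussian vectors with coordinatewise correlation $1-2\rho$. Indeed, both covariances equal $C$, and the cross-covariance is $C-H+(1-2\rho)H=C-D_{T,T}$.

Lemma A.1 with $V=(X_{T^c},y,\zeta)$ now gives (2.1). As in D.1, for $v=1$ or $\ell=0$,

$$
\mathbb P(|\hat J^\cap\cap T|\ge v)\le\alpha_{m,\ell}(\rho). \tag{E.1}
$$

Passing to a principal submatrix does not increase the norm. So (a) is (E.1) with $T=\mathbf J^c$, where we note that $D\preceq\Sigma$ is equivalent to $\|M\|_2\le1/2$. For (b), intersect each block with $\mathbf J^c$ and sum (E.1) over the blocks.

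For (c), part (b) and Lemma B.1 give, for every $g\ge1$,

$$
\mathbb P(\hat J^\cap\not\subset\mathbf J)\le g\,\alpha_{m,\ell}\big((\rho_*^{1/2}+g^{-1/2})^2\big). \tag{E.2}
$$

The function $s\mapsto\gamma(s^2)=\min\{1,s^{-2}-1\}$ is Lipschitz on $(0,\infty)$ with constant $2^{5/2}<6$. Hence the right side of (E.2) is at most

$$
g\,(m+1)^{6/\sqrt g}\,\alpha_{m,\ell}(\rho_*).
$$

For $g=\lceil9\log^2(m+1)\rceil$, the prefactor is at most $e^2g\le90\log^2(m+1)$. If $\rho_*<1/2$, the choice $g=\lceil(2^{-1/2}-\rho_*^{1/2})^{-2}\rceil$ makes the argument of $\alpha_{m,\ell}$ in (E.2) at most $1/2$. ∎

### E.2 Proof of Proposition 4.2

The upper bound is Proposition 4.1(c). For the lower bound, pick $j$ with $M_{jj}=\rho_*$ and set all other scores to zero. We use only the first row, written $(x,\tilde x)$. We have

$$
\mathbb E(x-\tilde x\mid x)=D\Sigma^{-1}x,\qquad \operatorname{var}(x_j-\tilde x_j)=2D_{jj}.
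$$

So the values of $x_j-\tilde x_j$ in two replications have covariance $D_{jj}^2(\Sigma^{-1})_{jj}$, and hence correlation $\rho_*$.

If $\rho_*\ge1/2$, the score $W_j=x_j-\tilde x_j$ has error probability $g_m(\rho_*)$, and (3.1) applies.

If $\rho_*<1/2$, take $W_j=\{tx_j\}-\{t\tilde x_j\}$, where braces denote the fractional part. Since $\operatorname{var}(\tilde x_j\mid x)=2D_{jj}(1-\rho_*)>0$, the variable $x_j$ and its $m$ knockoffs have a joint density. By the Riemann–Lebesgue lemma, the $m+1$ fractional parts converge in law to independent uniform variables as $t\to\infty$. The error probability thus tends to $1/(m+1)=g_m(1/2)$, and (3.1) applies again.

For the last claim, let $A=2\Sigma-D$. The matrix $G$ is orthogonally similar to the block-diagonal matrix with blocks $D$ and $A$, and both are invertible at either optimum.

- For $\log\det G$, stationarity gives $(A^{-1})_{jj}=1/D_{jj}$.
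- For $\operatorname{tr}G^{-1}$, it gives $(A^{-2})_{jj}=1/D_{jj}^2$, and so $(A^{-1})_{jj}\le1/D_{jj}$.

Since $\Sigma=(D+A)/2$ and the matrix inverse is convex, $(\Sigma^{-1})_{jj}\le1/D_{jj}$ in both cases. That is, $M_{jj}\le1/2$. ∎

### E.3 Proof of Proposition 4.3

Take $n=1$, $y=0$ and $\mathbf J=\varnothing$. Let $x=0$ with probability $1/2$, and let $x$ equal each basis vector $e_j$ with probability $1/(2p)$. Draw the knockoff as follows.

- If $x=0$, take $\tilde x$ uniform on $\{0,e_1,\dots,e_p\}$.
- If $x=e_j$, take $\tilde x=e_j$ with probability $1/(p+1)$, and $\tilde x=0$ otherwise.

Swapping $j$ exchanges the outcomes $(e_j,0)$ and $(0,e_j)$, which both have probability $1/(2p+2)$. It fixes all other possible outcomes. So these are valid knockoffs.

If the covariates other than $x_j$ all vanish, then $x_j$ and $\tilde x_j$ are independent Bernoulli variables with mean $1/(p+1)$. Otherwise both are zero.

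Finally, let $W=x-\tilde x$. When $x=e_j$, each replication selects $j$ with probability $p/(p+1)$. ∎

## F Proof of Proposition 5.1

**(a)** Since $D\preceq\Sigma$, Proposition 4.1(a) bounds the probability of a false selection by $1/(m+1)$. As $m=p^{o(1)}$, it suffices to show that one replication contains $\mathbf J$ with probability $1-O(p^{-c})$, for some $c>0$. The replication contains $\mathbf J$ whenever

$$
\min_{j\in\mathbf J}|\bar\theta_j|>\max_{l\le p}|\bar\theta_{l+p}| . \tag{F.1}
$$

Let $\theta^0=(\mathbf w,0)$ and $\Delta^h=\hat\theta^h-\theta^0$. Then

$$
\bar\theta-\theta^0=N+R^1+R^2,\qquad N=\frac1n\sum_{i=1}^nG^{-1}z_i\varepsilon_i,\qquad R^h=\frac1n\sum_{i\in I_h}(I-G^{-1}z_iz_i^\top)\Delta^h .
$$

The eigenvalues of $G$ are those of $D$ and of $2\Sigma-D$, so $G\succeq\lambda I$. Fix $\eta\in(0,1/4)$ with $(1+\eta)(1+2\eta)<1+\delta$. With probability $1-O(1/p)$, the empirical mean of $\varepsilon_i^2$ on each half is at most $(1+\eta)^2\sigma^2$. We work on this event.

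*Lasso error.* Let $A$ and $\varepsilon'$ be the design and noise used for $\hat\theta^h$, with $n'=n/2$ rows. Conditioning on $\varepsilon'$ and taking a Gaussian union bound gives $\|A^\top\varepsilon'\|_\infty/n'\le\mu/2$ with probability $1-O(1/p)$. Comparing the objective at $\hat\theta^h$ and at $\theta^0$ then yields

$$
\|\Delta^h\|_1\le4\sqrt k\,\|\Delta^h\|_2,\qquad \|A\Delta^h\|_2^2/n'\le3\mu\sqrt k\,\|\Delta^h\|_2 .
$$

By [22, Theorem 1], there are universal constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n'}$,

$$
\frac{\|A\Delta\|_2}{\sqrt{n'}}\ge\frac14\|G^{1/2}\Delta\|_2-9\sqrt{\frac{\log 2p}{n'}}\,\|\Delta\|_1\quad\text{for all }\Delta .
$$

Since $k\log p=o(n)$, the right side at $\Delta^h$ is eventually at least $\frac18\|G^{1/2}\Delta^h\|_2$. Hence

$$
\|G^{1/2}\Delta^h\|_2\le192\,\mu\sqrt{k/\lambda}=o(\sigma).
$$

*Remainders.* The rows in $I_h$ are independent of $\Delta^h$. Given $\Delta^h$, each coordinate of $nR^h$ is a sum of independent centered products of two Gaussian variables, with variances at most $1/\lambda$ and $\|G^{1/2}\Delta^h\|_2^2$. Bernstein's inequality gives, with probability $1-O(1/p)$,

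$$
\|R^h\|_\infty\le C\,\|G^{1/2}\Delta^h\|_2\sqrt{\frac{\log p}{n\lambda}}=o(t_*).
$$

*Main term.* Given $\varepsilon$, each $N_j$ is centered Gaussian with standard deviation at most $s=(1+\eta)\sigma/\sqrt{n\lambda}$. With probability at least $1-2p^{-\eta^2}$,

$$
\max_{j\in\mathbf J}|N_j|+\max_{l\le p}|N_{l+p}|\le s\sqrt{2\log k+2\eta^2\log p}+s\sqrt{2(1+\eta^2)\log p}\le(1+\eta)(1+2\eta)\,t_* .
$$

These bounds imply (F.1) for large $p$.

**(b)** Let $t=(1-\delta)t_*$. Under the uniform prior, the probability of success is maximized by the set $J$ of size $k$ that minimizes $\|y-t\sum_{j\in J}X_j\|_2$, where $X_j$ is the $j$-th column of $X$. Replacing $i\in\mathbf J$ by $j\notin\mathbf J$ strictly decreases this norm if

$$
(X_j-X_i)^\top\varepsilon>\tfrac t2\|X_j-X_i\|_2^2 .
$$

Since $\log p=o(n)$, the right side equals $(1+o_{\mathbb P}(1))\,n\lambda t$, uniformly in $i$ and $j$. Given $\varepsilon$, the variables $X_l^\top\varepsilon$ are i.i.d. $\mathcal N(0,\lambda\|\varepsilon\|_2^2)$. The maximum of the left side is therefore

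$$
(1+o_{\mathbb P}(1))\,\sigma\sqrt{n\lambda}\,\big(\sqrt{2\log p}+\sqrt{2\log k}\big)=(1+o_{\mathbb P}(1))\,n\lambda t_* .
$$

With probability tending to one, $\mathbf J$ is thus not the minimizer. ∎
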